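# On the Duration of Privacy-Preserving Deferred Acceptance When Agents Have Clocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Zheng show that truth-telling stays dominant in a gradual mechanism for a strategy-proof rule when no agent can react to another. Deferred acceptance can be run in this way while eliciting nothing about a student's ranking below her assignment. We determine the cost of keeping both properties when students see the dates at which they are questioned. Consider $n$ students, $n$ single-seat schools, and mechanisms that never elicit preferences more than $b$ positions below an assignment. Fix $\varepsilon\in(0,1)$. For all but an exponentially small fraction of priority profiles, the shortest worst-case duration compatible with $\varepsilon$-dominance is a tower of twos whose height is of order $n/(b+1)$, up to an additive $O(\log^*n)$. The lower bound allows arbitrary questions, private messages, and secret random delays. For $b=0$, exact dominance can already be impossible with seven students, whereas every hierarchical exchange rule attains it within $n$ dates.

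**Keywords:** strategy-proofness, gradual mechanism, timeability, privacy, deferred acceptance, hierarchical exchange rule

## 1 Introduction

A dynamic mechanism can stop asking questions once the outcome is known, which protects privacy. The danger is that an agent learns about other agents' reports and conditions her own on them. Wang and Zheng (2026) characterize when such reactions destroy the dominance of truth-telling in *gradual mechanisms*, where an administrator privately asks agents to refine their reports. They also give a dominant-strategy mechanism for every hierarchical exchange rule. That mechanism learns nothing about an agent's ranking below her assignment.

Their characterization appears to deliver the same for deferred acceptance (DA). The administrator asks a student for her next choice only when she is rejected, and tells her nothing else. No student can react to another, so truth-telling is dominant.

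This argument assumes that a student does not know *when* she is asked. Suppose Ann and Bob hold seats, and Jo applies to their schools and displaces them one after the other. Ann is asked before Bob exactly when Jo reports that she prefers Ann's school. With a clock, Ann learns about Jo's report while Jo's assignment is still open, and she can reward a lie. Asking Ann and Bob at once would give up privacy, since the first displacement might end the process.

The administrator has two remedies. She can insert random delays, or she can ask for a few more choices than she needs. We determine how these remedies trade off. Call a mechanism *$b$-discreet* if it never elicits preferences more than $b$ positions below a student's assignment. Let $T^*$ be the least number of dates needed by a $b$-discreet mechanism for DA in which no lie gains more than $\varepsilon$, for utilities in $[0,1]$. With $n$ students and $n$ single-seat schools, for every $\varepsilon\in(0,1)$ and almost all priorities,

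$$
\left\lfloor \frac{\kappa(\varepsilon)\,n}{b+1}\right\rfloor\;\le\;\log^*T^*\;\le\;\left\lceil \frac{n}{b+1}\right\rceil+\log^*(n/\varepsilon)+O(1).
$$

Here $\kappa(\varepsilon)>0$, and $\log^*T$ is the height of the smallest tower of twos that reaches $T$. Without clocks, $n^2$ questions suffice for $b=\varepsilon=0$.

Section 2 adds dates to gradual mechanisms. Section 3 gives two general bounds, Section 4 applies them to matching, and Section 5 concludes. Longer proofs are in the appendices. We first outline the results and their relation to earlier work.

*Outline of bounds.* Theorem 1 constructs two orders in which a group of agents may be questioned. Unless the dates range over a tower, some agent can tell the orders apart almost perfectly from her own dates. For any fixed accuracy, the height is linear in the total number of questions. Theorem 2 goes the other way. If agents receive no feedback and answer at most $k$ questions each, then a tower of height about $k$ restores $\varepsilon$-dominance for any strategy-proof rule.

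*Comparison with Jakobsen, Sørensen and Conitzer (2016).* That paper is the closest to this one. It observes that clocks can defeat the information structure of a game, and that random delays repair it approximately. Building on Jakobsen (2015), it constructs games that need a tower of height proportional to the number of players, for $\varepsilon$ sufficiently small given the height.

Our results differ in three ways. First, they fix a game and require its information to be preserved. We fix only a standard rule and a privacy guarantee, allow every mechanism, and require only incentives to be preserved. Second, our lower bound holds for every fixed $\varepsilon<1$, so it grows with the market at a constant tolerance. Third, their upper bound controls each player's dates separately, which yields approximate Nash equilibrium, and its height is about the total number of moves. Dominance must withstand joint reactions by all other agents. Theorem 2 achieves this with a height governed by the number of moves per agent.

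*Sketch of applications.* For DA, we build a market in which discretion lets one student's ranking dictate the order in which several others are questioned. Each of those others can then reward or punish her. Almost all priority profiles contain such a market of linear size. Hierarchical exchange rules, by contrast, are unharmed by clocks. Thus the combination of privacy and dominance in Wang and Zheng's matching application survives observable dates, but its extension to DA does not.

*Other related literature.* Mackenzie and Zhou (2022) and Bó and Hakimov (2024) study dynamic matching mechanisms in which agents choose from menus. The pick-an-object mechanisms of the latter paper are $0$-discreet. Ashlagi and Gonczarowski (2018) show that DA is not obviously strategy-proof in general. Nagel and Saitto (2025) show that dominance often requires severe limits on what agents observe about earlier moves. Our lower bound applies even if the administrator conceals everything except the date.

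Several tools are borrowed. Replacing two integers by their leading differing binary digit comes from the stepping-up method (Erdős, Hajnal and Rado, 1965). Related recursions appear in Cole and Vishkin (1986) and, with trimming of the ends, in private learning (Kaplan et al., 2020; Cohen et al., 2023). Our upper bound uses Ramsey's theorem to make strategies insensitive to numerical values, in the spirit of Moran, Snir and Manber (1985). Its averaging step is a finite form of a standard argument for spreadable sequences (see Kallenberg, 2005).

## 2 Framework

Write $[k]=\{1,\dots,k\}$. Let $\operatorname{tow}(0)=1$, $\operatorname{tow}(h+1)=2^{\operatorname{tow}(h)}$, and $\log^*T=\min\{h:\operatorname{tow}(h)\ge T\}$.

### 2.1 Environments

There are $n$ agents and a finite set $X$ of outcomes. Agent $i$ has a finite type space $\Theta_i$, and type $\theta_i$ has a complete and transitive preference $R(\theta_i)$ over $X$. Let $\Theta=\prod_i\Theta_i$. A social choice function (SCF) $f:\Theta\to X$ is *strategy-proof* if $f(\theta)\,R(\theta_i)\,f(\theta_i',\theta_{-i})$ for all $i$, $\theta$ and $\theta_i'$.

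### 2.2 Timed Gradual Mechanisms

**Definition 1.** A *timed gradual mechanism* of *duration* $T$ works as follows.

1. The administrator secretly draws a seed from a known finite distribution. Agent $i$'s *report* is initially $\Theta_i$.
2. At each date $t\in[T]$, the administrator sends a form and a message to each agent in a possibly empty set. These choices depend on the seed and on the answers given at earlier dates.
3. A form is a partition of the recipient's report. She answers by choosing a cell, which becomes her report.
4. An agent observes and remembers only her own forms, messages and answers, together with their dates.

The mechanism *implements* $f$ if, in every play, $f$ is constant on the product of the final reports. That constant is the outcome.

This is a gradual mechanism in Wang and Zheng's sense with two additions: an initial chance move, and an illumination that tells each active agent the date. A strategy $s_{\theta_i}$ is *truthful* for $\theta_i$ if it chooses the cell containing $\theta_i$ whenever there is one. Let $\mathcal X(s)$ be the random outcome under a strategy profile $s$.

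**Definition 2.** A timed gradual mechanism is *$\varepsilon$-incentive compatible* ($\varepsilon$-IC) if

$$
\Pr[\mathcal X(s_{\theta_i},s_{-i})\,R(\theta_i)\,x]\;\ge\;\Pr[\mathcal X(s_i,s_{-i})\,R(\theta_i)\,x]-\varepsilon
$$

for every agent $i$, type $\theta_i$, outcome $x$, and all strategies $s_i$ and $s_{-i}$.

Equivalently, no deviation gains more than $\varepsilon$ in expectation under any utility function that represents $R(\theta_i)$ and takes values in $[0,1]$. Every mechanism is $1$-IC.

### 2.3 Preliminary Results

A *questionnaire mechanism of depth $k$* fixes for each agent $k$ successively finer partitions of her type space, the last into singletons. Her $a$-th form asks for her cell in the $a$-th partition. The administrator sends one form at a time and no messages. She decides whom to ask next, and when to stop, as a function of the answers so far.

**Proposition 1.** *If dates are unobserved, truth-telling is dominant in every questionnaire mechanism that implements a strategy-proof SCF.*

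Indeed, an agent can condition only on her own answers, so each of her strategies plays like the truthful strategy of some type. This is a special case of Wang and Zheng's Theorem 2, in which reaction-proofness holds vacuously.

## 3 Bounds

### 3.1 What Dates Reveal

Let $W$ be a finite set of *watchers* and let $K\ge2$. An *interleaving* is a linear order $\pi$ on $W\times[K]$ in which $(\rho,1),\dots,(\rho,K)$ appear in this order for each $\rho\in W$. A *timing* of $\pi$ assigns positive integers $t_{\rho,l}$ that strictly increase along $\pi$. Its *length* is the largest of them. Watcher $\rho$'s *view* is $(t_{\rho,1},\dots,t_{\rho,K-1})$. The last date is omitted because she will use it to act on her view.

**Theorem 1.** *Let $m\ge2$ and $h\ge1$ be integers. There are two interleavings $\pi^0,\pi^1$, with $|W|=m^2$ and $K\le131m^4h$, that have the following property. Take any random timings of $\pi^0$ and $\pi^1$, each of length at most $\operatorname{tow}(h)$ with probability at least $1-\gamma$. Then the two views of some watcher have total variation distance at least $1-2\gamma-8/m$.*

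The two interleavings are windows of one periodic word, half a period apart. A watcher compares the scales of her successive waiting times. If they are monotone, she treats the scales as new dates and repeats, which removes one level of the tower. She must eventually find a peak or a valley. The word is designed so that, for most watchers, its position reveals the window. Errors do not accumulate across levels, because the patterns that mislead one watcher prevent most others from being misled.

### 3.2 Concealing the Order

A *schedule* for a questionnaire mechanism of depth $k$ is a sequence $t_1<\dots<t_{nk}$ in $[T]$. The $l$-th form overall is sent at date $t_l$. Drawing a schedule secretly at the outset gives a timed gradual mechanism that asks exactly the same questions under truthful play.

**Theorem 2.** *Consider a questionnaire mechanism of depth $k$ that implements a strategy-proof SCF, and let $\varepsilon\in(0,1)$. Some random schedule makes it $\varepsilon$-IC with a duration $T$ satisfying*

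$$
\log^*T\le k+\log^*(nk|\Theta|/\varepsilon)+C,
$$

*where $C$ is an absolute constant.*

Two agents' dates always reveal, jointly, who was asked first, so their joint distribution cannot be made uninformative. The proof uses the fact that each agent reacts to her own dates only. Against any distribution over strategy profiles, some random schedule makes the agents behave almost as if they had drawn fixed reports independently. The minimax theorem then gives one random schedule that works against all profiles.

## 4 Applications

There are now $n$ students and $n$ schools with one seat each. An outcome is a bijection from students to schools. A type is any strict ranking of all schools, and a student cares only about her own school.

**Definition 3.** Let $b\ge0$ be an integer. A mechanism implementing $f$ is *$b$-discreet* if the following holds under truthful play, for every seed, profile $\theta$ and student $i$. If $f(\theta)$ gives $i$ her $r$-th choice, then her final report contains every type that agrees with $\theta_i$ in the first $\min\{r+b,n\}$ positions.

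Wang and Zheng's renunciation-designation-assertion mechanisms are $0$-discreet, since each answer depends only on the agent's favorite remaining object.

### 4.1 An Application to Deferred Acceptance

Each school has a publicly known strict priority order $\succ$ over students. In student-proposing DA, an unheld student applies to her best school that has not rejected her, and each school holds its highest-priority applicant (Gale and Shapley, 1962). The result does not depend on the order of applications (McVitie and Wilson, 1971), and it defines a strategy-proof SCF (Dubins and Freedman, 1981; Roth, 1982).

A *$(W,K,b)$-ladder market* consists of the following students and schools.

- There is a *driver* $j$ and a *spare school* $o^*$.
- Each watcher $\rho\in W$ is a student. She has *helpers* $v_{\rho,1},\dots,v_{\rho,K}$ and schools $o_{\rho,0},\dots,o_{\rho,K}$.
- Each $(\rho,l)\in W\times[K]$ has two lists $Z_{\rho,l}$ and $Z'_{\rho,l}$ of $b$ further schools each. Each of these schools has its own student, called its *guard*.

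At $o_{\rho,l}$ the priorities satisfy

$$
v_{\rho,l+1}\succ j\succ\rho\succ v_{\rho,l},
$$

with undefined helpers omitted. Each school in $Z_{\rho,l}$ ranks its guard above $\rho$, and each school in $Z'_{\rho,l}$ ranks its guard above $v_{\rho,l}$. The market has

$$
n_0=1+|W|+|W|K(1+2b)\le 2|W|K(b+1)
$$

students and equally many schools. A priority profile *contains* the market if distinct students and schools can be assigned to these roles.

**Proposition 2.** *Suppose the priorities contain a $(W,K,b)$-ladder market, and a $b$-discreet, $\varepsilon$-IC timed gradual mechanism implements DA. Then every interleaving $\pi$ has a type profile $\theta^\pi$ and a timing $t^\pi$, depending on the seed, such that:*

1. *under truthful play at $\theta^\pi$, a form is sent at every date of $t^\pi$;*
2. *for all $\pi,\pi'$, each watcher's views under $t^\pi$ and $t^{\pi'}$ have total variation distance at most $\varepsilon$.*

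**Example 1.** Let $W=\{\rho,\sigma\}$ and $K=2$. The market has $7+8b$ students. Let $(\rho,1)$ precede $(\sigma,1)$ in $\pi$ and follow it in $\pi'$. Following the expectation argument of Jakobsen, Sørensen and Conitzer,

$$
\big(\mathbb E\,t^{\pi}_{\sigma,1}-\mathbb E\,t^{\pi'}_{\sigma,1}\big)+\big(\mathbb E\,t^{\pi'}_{\rho,1}-\mathbb E\,t^{\pi}_{\rho,1}\big)\ge2 .
$$

By Proposition 2, each bracket is at most $\varepsilon(T-1)$. Hence $\varepsilon(T-1)\ge1$, and no $b$-discreet mechanism of any duration is $0$-IC.

Larger ladder markets give the main result. For $\varepsilon\in(0,1)$, let

$$
m=\left\lceil\frac{16}{1-\varepsilon}\right\rceil,\qquad \kappa(\varepsilon)=\frac1{12576\,m^6}.
$$

**Theorem 3.** *Let $\varepsilon\in(0,1)$ and $b\ge0$.*

1. *Suppose $h=\lfloor\kappa(\varepsilon)n/(b+1)\rfloor\ge1$. The following holds for all but a fraction $e^{-n/192}$ of priority profiles. Every $b$-discreet, $\varepsilon$-IC timed gradual mechanism implementing DA has a type profile at which, under truthful play, it sends a form after date $\operatorname{tow}(h)$ with probability at least $(1-\varepsilon)/4$. Moreover, none of these mechanisms is $0$-IC.*
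2. *For every priority profile, DA is implemented by a $b$-discreet, $\varepsilon$-IC timed gradual mechanism whose duration satisfies*
$$
\log^*T\le\lceil n/(b+1)\rceil+\log^*(n/\varepsilon)+C',
$$
*where $C'$ is an absolute constant.*

Part 1 also bounds the expected running time at the worst profile. It further shows that a little extra elicitation does not help. For fixed $\varepsilon$ and almost all priorities, finishing within $2^n$ dates, or within any fixed number of exponentials of $n$, requires $b=\Omega(n/\log^*n)$.

### 4.2 An Application to Hierarchical Exchange Rules

A hierarchical exchange rule (Pápai, 2000) proceeds in stages. Each remaining school is owned by a remaining student, as determined by the assignments made so far. A student keeps her schools for as long as she remains. Students point to their favorite remaining schools, and schools point to their owners. Every student on a cycle leaves with the school she points to.

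**Proposition 3.** *Every hierarchical exchange rule is implemented by a deterministic, $0$-discreet, $0$-IC timed gradual mechanism of duration $n$.*

The idea is due to Mackenzie and Zhou (2022) and Wang and Zheng (2026): a student affects what others observe only by leaving. We record the proposition to confirm that the idea is compatible with clocks. In DA, by contrast, the driver changes the order of other students' questions while her own assignment is still open.

## 5 Conclusion

Reaction-proofness describes what an administrator may disclose without harming dominance. For privacy-preserving DA, the date alone is already too much. Approximate dominance can be recovered, and Theorem 3 determines the height of the required tower up to a constant factor and an additive $O(\log^*n)$, for fixed $\varepsilon$ and almost all priorities.

The result has three limits. The constant $\kappa(\varepsilon)$ is very small, so the tower bound is asymptotic. The hard type profiles are worst cases, and we make no claim about random preferences. Finally, privacy is measured by depth in a ranking, and other measures may give other trade-offs.

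# Appendices

## A The Word and the Reading Procedure

### A.1 The word

Fix $m\ge2$ and $h\ge1$. Let $W=[m]\times[m]$, and say that watcher $(g,u)$ belongs to *group* $g$. With powers denoting repetition, define the words

$$
U_g=(g,1)(g,1)\,(g,2)(g,2)\cdots(g,m)(g,m),\qquad Q=U_1U_2\cdots U_m,
$$

$$
\Pi=Q^3U_1^{3m+1}\;Q^3U_2^{3m+1}\cdots Q^3U_m^{3m+1}.
$$

The displayed factor $U_g^{3m+1}$ is the *burst* of group $g$. Each watcher occurs $p=12m+2$ times in $\Pi$.

In the two-sided infinite word $\cdots\Pi\,\Pi\,\Pi\cdots$, index each watcher's occurrences by consecutive integers, so that copy $a$ of $\Pi$ contains the indices $ap+1,\dots,(a+1)p$. Call these occurrences *events* $(\rho,l)$. For all watchers $\rho,\sigma$,

$$
l'\ge l+p\quad\Longrightarrow\quad(\rho,l)\text{ precedes }(\sigma,l'). \tag{1}
$$

*Gap $l$* of a watcher lies between her events $l$ and $l+1$. The odd gaps are those inside a doubled letter of some $U_g$. A gap is a *burst gap* if both of its ends lie in the same burst. A watcher has $6m+2$ events in each of her bursts, so her burst gaps occupy $6m+1=p/2$ consecutive residues modulo $p$. Since $p/2$ is odd,

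$$
\text{exactly one of the gaps } l,\ l+p/2 \text{ is odd, and exactly one is a burst gap.} \tag{2}
$$

### A.2 The reading procedure

For distinct nonnegative integers $x,y$, let $\delta(x,y)$ be the position, counted from $0$, of the most significant binary digit in which they differ. Put $\delta(x,x)=0$. For $x<y<z$,

$$
\delta(x,y)\ne\delta(y,z),\qquad\delta(x,z)=\max\{\delta(x,y),\delta(y,z)\}. \tag{3}
$$

In particular, enlarging an interval cannot decrease the value of $\delta$ at its endpoints.

Let $\Lambda=5pm^3h$. The input is a strictly increasing sequence $(x_l)_{|l-c|\le\Lambda}$ in $\{0,\dots,\operatorname{tow}(h)-1\}$, with an integer *center* $c$. Put $x^0_l=x_l$. For each *level* $r=0,\dots,h-1$, let $d^r_l=\delta(x^r_l,x^r_{l+1})$. For $|l-c|\le\Lambda-r-1$, the *sign* at $l$ is $+$ if $d^r_{l-1}<d^r_l$, and $-$ otherwise. For the same indices, set

$$
x^{r+1}_l=\begin{cases}d^r_{l-1}&\text{if the sign at }c\text{ is }+,\\[2pt] \operatorname{tow}(h-r-1)-1-d^r_l&\text{if the sign at }c\text{ is }-.\end{cases}
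$$

By induction, $0\le x^r_l<\operatorname{tow}(h-r)$.

Gap $l$ is a *peak* if the signs at $l$ and $l+1$ are $(+,-)$, and a *valley* if they are $(-,+)$. Let $P_r$ and $V_r$ be the smallest values of $|l-c|$ over the peaks and the valleys of level $r$, respectively. They are infinite if there is none.

A *radius* is an integer $w$ with

$$
2p(h+1)\le w<2p(h+1)+4pm^3h .
$$

Put $w_r=w-2pr$. Then $w+2\le\Lambda$, $w_h\ge2p$, and $w_r\ge4p$ for $r<h$. The numbers $P_r$ and $V_r$ do not depend on $w$.

With radius $w$, the procedure *stops* at the first level $r<h$ with $\min\{P_r,V_r\}\le w_r$. If $P_r\le w_r$, it returns the peak nearest to $c$. Otherwise it returns the nearest valley. Ties go to the left. The procedure *reaches* level $r$ if it has not stopped at a lower level.

An output is a *misreading* for a watcher if it is a peak at an odd gap or a valley at one of her burst gaps.

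## B Proofs

### B.1 Proofs for Section 3

In Lemmas 1 and 2, fix a center $c$. Fix also numbers $x^\rho_l\in\{0,\dots,\operatorname{tow}(h)-1\}$, for $\rho\in W$ and $|l-c|\le\Lambda$, that strictly increase along the word. Each watcher runs the procedure on her own sequence.

**Lemma 1.** *Fix a radius, and suppose that $\rho$ and $\sigma$ reach level $r\le h$.*

*(a) If $(\rho,l)$ precedes $(\sigma,l')$ and both indices are within $w_r+2$ of $c$, then $x^{\rho,r}_l\le x^{\sigma,r}_{l'}$. The inequality is strict if $\rho=\sigma$.*

*If also $r<h$ and $\rho\ne\sigma$, then the following hold at level $r$.*

*(b) Suppose $l$ and $l'$ are within $w_r+1$ of $c$, and the events*

$$
(\rho,l-1),\ (\sigma,l'-1),\ (\sigma,l'),\ (\rho,l),\ (\rho,l+1),\ (\sigma,l'+1)
$$

*occur in this order. If $\rho$ has sign $+$ at $l$, then $\sigma$ has sign $+$ at $l'$.*

*(c) In a copy of $Q^3$ whose indices are within $w_r$ of $c$, it is impossible that all signs of $\rho$ are $+$ and all signs of $\sigma$ are $-$.*

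*Proof.* We omit the superscript $r$. At any level, (a) implies (b), because inclusion of intervals gives

$$
d^\sigma_{l'-1}\le d^\rho_{l-1}<d^\rho_l\le d^\sigma_{l'} .
$$

Also (b) implies (c). Restricted to the two watchers, $Q^3$ is $(\rho\rho\sigma\sigma)^3$ or $(\sigma\sigma\rho\rho)^3$, and each contains the consecutive pattern $\rho\sigma\sigma\rho\rho\sigma$.

We prove (a) by induction. It holds at level $0$. Suppose it holds at level $r<h$, and let $\rho$ and $\sigma$ reach level $r+1$. Put $\alpha=c-w_r$ and $\beta=c+w_r$.

Neither watcher has a peak or valley within $w_r$ of $c$, so each has a constant sign on $[\alpha,\beta]$. This interval contains all indices of some copy of $\Pi$, so the two signs agree by (c). By (a) and (3), adjacent values of $d$ differ on this interval. Hence each watcher's $d$ is strictly monotone there. This proves (a) at level $r+1$ when $\rho=\sigma$.

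Now let $\rho\neq\sigma$, and let $(\rho,l)$ precede $(\sigma,l')$, with both indices within $w_{r+1}+2=w_r-2p+2$ of $c$.

Suppose the common sign is $+$. Since $l-1\ge\alpha+p$, (1) and (a) give $x^\sigma_\alpha\le x^\rho_{l-1}<x^\rho_l\le x^\sigma_{l'}$. By (3),

$$
d^\rho_{l-1}\le\delta(x^\sigma_\alpha,x^\sigma_{l'})=d^\sigma_{l'-1}.
$$

Suppose the common sign is $-$. Since $\beta\ge l'+1+p$, we have $x^\rho_l\le x^\sigma_{l'}<x^\sigma_{l'+1}\le x^\rho_\beta$. By (3),

$$
d^\sigma_{l'}\le\delta(x^\rho_l,x^\rho_\beta)=d^\rho_l .
$$

In both cases $x^{\rho,r+1}_l\le x^{\sigma,r+1}_{l'}$. ∎

**Lemma 2.** *Every watcher stops at every radius. At most a fraction $4/m$ of the pairs (watcher, radius) produce a misreading.*

*Proof.* At level $h$ all values are $0$. By the strict inequality in Lemma 1(a), no watcher reaches that level.

Call a radius *clean* if no watcher has $P_r$ or $V_r$ in $(w_r-2p,\,w_r]$ for any $r<h$. At most $m^2\cdot h\cdot2\cdot2p$ of the $4pm^3h$ radii are not clean, which is a fraction $1/m$. Fix a clean radius. Every gap returned at level $r$ is then within $w_r-2p$ of $c$. It suffices to show that at most $3m$ watchers misread.

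*Claim 1. At most two members of each group return an odd peak.*

Suppose $\rho$ returns a peak at an odd gap $l$ at level $r$. Let $\sigma$ be another member of her group who reaches level $r$. The doubled letters of $\rho$ and $\sigma$ alternate throughout the word. So for some $l'\in\{l-1,l+1\}$, the following events occur in order:

$$
(\rho,l-1),\,(\sigma,l'-1),\,(\sigma,l'),\,(\rho,l),\,(\rho,l+1),\,(\sigma,l'+1),\,(\sigma,l'+2),\,(\rho,l+2).
$$

Lemma 1(b), applied to the first six, shows that $\sigma$ has sign $+$ at $l'$. Now apply it to the last six with the roles exchanged. Since $\rho$ has sign $-$ at $l+1$, watcher $\sigma$ has sign $-$ at $l'+1$. Thus $\sigma$ has a peak at $l'$, and she stops at level $r$.

Taking the lowest level at which a member returns an odd peak, we see that all such members stop at the same level. Let two of them return $l$ and $l''$. Each has a peak adjacent to the other's output, and each returns her nearest peak. So $|l-c|$ and $|l''-c|$ differ by at most one. They have the same parity and are therefore equal. Also $l\ne l''$, because no watcher has peaks at two adjacent gaps. At most two integers lie at a given distance from $c$, which proves the claim.

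*Claim 2. All watchers who return a valley at a burst gap belong to one group.*

Among these watchers, let $\rho$ stop at the lowest level $r$, and let her return gap $l$. She has no peak within $w_r$ of $c$. So on $[c-w_r,c+w_r]$ her signs are $-$ up to $l$ and $+$ afterwards.

Consider the copies of $Q^3$ immediately before and after the burst that contains her gap $l$. They lie in the same copy of $\Pi$ as the burst or in the next one. Their indices are therefore within $2p$ of $l$, and hence within $w_r$ of $c$. All signs of $\rho$ are $-$ in the first copy and $+$ in the second.

Suppose $\sigma$, from another group, also returns a valley at a burst gap. She reaches level $r$. If she stops later, her level-$r$ signs do not change within $w_r$ of $c$. If she stops at level $r$, she has no peak there, so her signs change only at the burst gap she returns. Her twelve events in the two copies of $Q^3$ are consecutive, and none of the gaps between them is a burst gap. So she has one sign on both copies. This contradicts Lemma 1(c) in one of them.

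The two claims leave at most $2m+m$ misreadings. ∎

*Proof of Theorem 1.* Let $K=2\Lambda+2$. Since $p\le13m$, we have $K\le131m^4h$. For $a\in\{0,1\}$, let $\pi^a$ place $(\rho,l)\in W\times[K]$ where the word places the event $(\rho,l+ap/2)$.

For a watcher $\rho$ and a radius $w$, define a set $A_{\rho,w}$ of views as follows. Given a view with entries at most $\operatorname{tow}(h)$, subtract one from each entry, index the entries by $1,\dots,2\Lambda+1$, and run the procedure with center $\Lambda+1$. The view belongs to $A_{\rho,w}$ if the output is a misreading for $\rho$.

Take a timing of $\pi^0$ of length at most $\operatorname{tow}(h)$. By Lemma 2, the view of $\rho$ lies in $A_{\rho,w}$ for at most a fraction $4/m$ of the pairs $(\rho,w)$.

Take such a timing of $\pi^1$, and apply Lemma 2 with center $\Lambda+1+p/2$. The procedure commutes with shifts of the index. By (2), a shift by $p/2$ exchanges misreadings and other outputs. So the view of $\rho$ lies outside $A_{\rho,w}$ for at most a fraction $4/m$ of the pairs.

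On average over $(\rho,w)$, the probability of $A_{\rho,w}$ is thus at most $\gamma+4/m$ under the first random timing and at least $1-\gamma-4/m$ under the second. Some pair attains a difference of at least $1-2\gamma-8/m$. ∎

The next lemma is the Ramsey bound of Erdős and Rado (1952). We include the argument to make the dependence on $k$ explicit.

**Lemma 3.** *Let $q\ge2$, $k\ge1$ and $\ell\ge k+2$. There is a $T$ with $\log^*T\le k+\log^*\big((q\ell)^{k+2}\big)$ such that every $q$-coloring of the $(k+1)$-subsets of $[T]$ has a monochromatic set of size $\ell$.*

*Proof.* Let $F_1=q\ell$ and $F_{u+1}=(2q)^{F_u^u}$. We claim that $F_u$ points suffice for colorings of $u$-subsets. For $u=1$ this is the pigeonhole principle.

Given a coloring of $(u+1)$-subsets of $F_{u+1}$ points, repeatedly select the smallest remaining point. After each selection, classify the remaining points by the colors they form with the selected $u$-sets that contain the newest point, and keep a largest class. Each of the first $F_u$ steps divides the number of remaining points by at most $2q^{F_u^{u-1}}$. So we can select $F_u$ points with at least one point left over. Among the selected points, the color of a $(u+1)$-set depends only on its first $u$ elements. The claim follows by induction.

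Let $z_u=F_u^{k+2}$. For $u\le k$,

$$
\log_2z_{u+1}=(k+2)\log_2(2q)\,F_u^u\le z_u .
$$

Hence $T=F_{k+1}$ satisfies the bound. ∎

*Proof of Theorem 2.* Let

$$
B=\lceil(4nk|\Theta|/\varepsilon)^2\rceil,\qquad q=(B+1)^{nk|\Theta|},\qquad\ell=nkB,
$$

and take $T$ from Lemma 3. The logarithm of $(q\ell)^{k+2}$ is bounded by a fixed polynomial in $nk|\Theta|/\varepsilon$, so $T$ satisfies the stated bound.

*Step 1: completed plays.* For the analysis, continue every play after it stops. Use the unused dates to question the agents in index order until each has answered $k$ forms, extending their strategies arbitrarily where needed. The completed play yields a profile $\theta$, and the outcome is $f(\theta)$.

Let $S_i(\theta)\subseteq[nk]$ be the positions of agent $i$'s forms in the completed truthful play at $\theta$. These are $n$ disjoint sets of size $k$. For a strategy of $i$ and a $k$-set $Y\subseteq[T]$, let $L_i(Y)$ be the type she ends up reporting if her forms arrive at the dates $Y$. Write $t_S=\{t_l:l\in S\}$. By induction on the forms, the completed play under schedule $t$ yields $\theta$ if and only if

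$$
L_i(t_{S_i(\theta)})=\theta_i\quad\text{for all }i. \tag{4}
$$

*Step 2: a zero-sum game.* The administrator chooses a schedule. An adversary chooses $\xi=(j,\theta_j^*,x,s)$, consisting of an agent, her type, an outcome and a strategy profile. The adversary's payoff is

$$
\mathbf 1[\mathcal X(s)\,R(\theta_j^*)\,x]-\mathbf 1[\mathcal X(s_{\theta_j^*},s_{-j})\,R(\theta_j^*)\,x].
$$

The game is finite. By the minimax theorem, it suffices to find, for each distribution $\lambda$ over $\xi$, a random schedule with expected payoff at most $\varepsilon$.

*Step 3: the schedule.* Regard $\varphi_{i,\theta_i}(Y)=\mathbf 1[L_i(Y)=\theta_i]$ as a function of $\xi$, and thus as an element of $L^2(\lambda)$. Color each set $Y=\{y_1<\dots<y_{k+1}\}$ by the list of integers

$$
\big\lfloor B\,\langle\varphi_{i,\theta_i}(Y\setminus\{y_a\}),\,\varphi_{i,\theta_i}(Y\setminus\{y_{a+1}\})\rangle\big\rfloor
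$$

over all $i$, $\theta_i$ and $a\in[k]$. There are at most $q$ colors. Split a monochromatic set of size $\ell$ into consecutive blocks $H_1,\dots,H_{nk}$ of size $B$. Draw each $t_l$ uniformly and independently from $H_l$. For a $k$-set $S\subseteq[nk]$, put $\Phi_{i,\theta_i}(S)=\mathbb E_t\,\varphi_{i,\theta_i}(t_S)$.

*Step 4: positions hardly matter.* Fix $i$ and $\theta_i$, and drop these subscripts. Suppose $S$ and $S'$ differ only in their $a$-th smallest elements, $l$ and $l'$. Fix the other $k-1$ dates, and write $\varphi_y$ for the value of $\varphi$ when the remaining date is $y\in H_l\cup H_{l'}$.

By monochromaticity, all inner products $\langle\varphi_y,\varphi_{y'}\rangle$ with $y\ne y'$ lie in one interval $[\eta,\eta+1/B]$, with $\eta\ge0$. Also $\|\varphi_y\|\le1$. Therefore

$$
\Big\|\frac1B\sum_{y\in H_l}\varphi_y-\frac1B\sum_{y\in H_{l'}}\varphi_y\Big\|^2\le2\Big(\frac1B+\eta+\frac1B\Big)-2\eta=\frac4B .
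$$

Averaging over the other dates gives $\|\Phi(S)-\Phi(S')\|\le2/\sqrt B$. Any $S$ becomes $[k]$ in at most $k$ such changes, by lowering its elements in increasing order. With $\mu_i(\theta_i)=\Phi_{i,\theta_i}([k])$, we obtain

$$
\mathbb E_\lambda\big|\Phi_{i,\theta_i}(S)-\mu_i(\theta_i)\big|\le2k/\sqrt B\quad\text{for every }S. \tag{5}
$$

*Step 5: the payoff.* For each $\xi$, $\mu_i$ is a probability distribution on $\Theta_i$. By (4) and the disjointness of the sets $S_i(\theta)$, the completed play of $s$ yields $\theta$ with probability $\prod_i\Phi_{i,\theta_i}(S_i(\theta))$. All factors lie in $[0,1]$, so (5) gives

$$
\mathbb E_\lambda\sum_{\theta\in\Theta}\Big|\prod_i\Phi_{i,\theta_i}(S_i(\theta))-\prod_i\mu_i(\theta_i)\Big|\le\frac{2nk|\Theta|}{\sqrt B}\le\frac\varepsilon2 .
$$

The same bound holds when $j$ is truthful, with her factor replaced by $\mathbf 1[\theta_j=\theta_j^*]$ in both products. Under the two product distributions formed from the $\mu_i$, the other agents' reports have the same distribution and are independent of $j$'s. Strategy-proofness then makes the payoff at most $0$ for each $\xi$. The true expected payoff is therefore at most $\varepsilon$. ∎

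### B.2 Proofs for Section 4

*Proof of Proposition 2.*

*Step 1: the profiles.* In $\theta^\pi$, the rankings of watchers and helpers begin as follows:

$$
\rho:\ o_{\rho,0},\,Z_{\rho,1},\,o_{\rho,1},\,\dots,\,Z_{\rho,K},\,o_{\rho,K};\qquad v_{\rho,l}:\ o_{\rho,l},\,Z'_{\rho,l},\,o_{\rho,l-1}.
$$

Each guard ranks her school first. The $n-n_0$ students outside the ladder market rank distinct outside schools first. Complete all these rankings independently of $\pi$. The driver first lists the schools $o_{\rho,l-1}$, for $(\rho,l)\in W\times[K]$, in the order $\pi$. She lists $o^*$ next.

Run DA with the driver applying last. All other students are first held by their top choices. Then, for each $(\rho,l)$ in the order $\pi$, the driver displaces $\rho$ from $o_{\rho,l-1}$, and two *moves* follow.

- Watcher $\rho$ is rejected throughout $Z_{\rho,l}$ and displaces $v_{\rho,l}$ from $o_{\rho,l}$.
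- Helper $v_{\rho,l}$ is rejected throughout $Z'_{\rho,l}$ and displaces the driver from $o_{\rho,l-1}$.

At the end, the driver takes $o^*$.

Number the moves $e=1,\dots,2|W|K$. In move $e$, a student $i_e$ goes from an *origin* to a *destination*. Consecutive moves are made by different students.

Let $\hat\theta^e$ be the type of $i_e$ obtained by moving $o^*$ to just before the destination. It agrees with her original type through $b$ positions below the origin. If she alone switches to $\hat\theta^e$, then DA ends during move $e$, when she takes $o^*$. In that outcome, the next mover $i_{e+1}$, if there is one, is assigned the origin of move $e+1$.

*Step 2: discretion forces the order.* Fix a seed and consider truthful play at $\theta^\pi$. Let $t_e$ be the first date at which the report of $i_e$ excludes $\hat\theta^e$. This date exists, because switching to $\hat\theta^e$ changes the DA outcome.

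We claim that $t_e<t_{e+1}$. Consider truthful play at $(\hat\theta^e,\theta^\pi_{-i_e})$ with the same seed. It coincides with the first play before date $t_e$. At date $t_e$ the same forms are sent, and everyone except $i_e$ gives the same answer. If $t_{e+1}\le t_e$, then $i_{e+1}$ excludes $\hat\theta^{e+1}$ in the second play too. But there she is assigned the origin of move $e+1$, and $\hat\theta^{e+1}$ agrees with her type through $b$ positions below it. This contradicts $b$-discretion.

Let $t^\pi_{\rho,l}$ be the date $t_e$ of watcher $\rho$'s $l$-th move. These dates form a timing of $\pi$, which proves part 1.

*Step 3: a watcher can act on her view.* Fix a watcher $\rho$ and a set $A$ of views. Write $\theta_\rho$ for her type in Step 1, and $\hat\theta^{\rho,l}$ for the modified type of her $l$-th move.

Define a strategy for her as follows. She answers as $\theta_\rho$ until she first receives a form that separates $\theta_\rho$ from $\hat\theta^{\rho,K}$. She then checks whether she has already excluded $\hat\theta^{\rho,1},\dots,\hat\theta^{\rho,K-1}$, at dates that form a view in $A$. If so, she answers as $\hat\theta^{\rho,K}$ from this form on. Otherwise she continues as $\theta_\rho$. This strategy uses only her own observations and does not depend on $\pi$.

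Let the driver answer as $\theta^\pi_j$, and let all remaining students answer as in Step 1. By Step 2, the watcher's check takes place at date $t^\pi_{\rho,K}$ and concerns exactly her view under $t^\pi$. There are two cases.

- If the view is in $A$, the play is the truthful play at $(\hat\theta^{\rho,K},\theta^\pi_{-\rho})$. The driver gets $o_{\rho,K-1}$.
- Otherwise the play is the truthful play at $\theta^\pi$. The driver gets $o^*$.

The driver's top $|W|K$ schools form the same set for every interleaving. This set contains $o_{\rho,K-1}$ and not $o^*$. Apply Definition 2 to type $\theta^\pi_j$ and the deviation of answering as $\theta^{\pi'}_j$. It gives

$$
\Pr[\text{view under }t^{\pi'}\text{ is in }A]-\Pr[\text{view under }t^{\pi}\text{ is in }A]\le\varepsilon .
$$

Since $A$ is arbitrary, part 2 follows. ∎

*Proof of Theorem 3.*

*Part 1.* Take $W$, $K$, $\pi^0$ and $\pi^1$ from Theorem 1. The $(W,K,b)$-ladder market has

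$$
n_0\le2m^2K(b+1)\le262\,m^6h(b+1)\le n/48 .
$$

Draw the priority orders uniformly and independently. Assign the student roles in advance. Then inspect the schools one at a time, giving each the first unfilled school role if its priorities fit that role. A role prescribes the relative order of at most four given students. So, while roles remain, each inspection succeeds with conditional probability at least $1/24$. By the Chernoff bound, some role stays unfilled with probability at most

$$
\Pr[\operatorname{Bin}(n,1/24)<n/48]\le e^{-n/192}.
$$

Suppose all roles are filled, and consider a $b$-discreet, $\varepsilon$-IC mechanism for DA. Let $\gamma$ be the larger of the probabilities, at $\theta^{\pi^0}$ and at $\theta^{\pi^1}$, that truthful play includes a form after date $\operatorname{tow}(h)$. Proposition 2 and Theorem 1 give

$$
\varepsilon\ge1-2\gamma-\frac8m\ge1-2\gamma-\frac{1-\varepsilon}2 .
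$$

Thus $\gamma\ge(1-\varepsilon)/4$. These priorities also contain the market of Example 1, which rules out a $0$-IC mechanism.

*Part 2.* Run DA one application at a time. When a student must apply beyond the part of her ranking already reported, ask for her next $b+1$ choices, or for all that remain. This is a questionnaire mechanism of depth $k=\lceil n/(b+1)\rceil$. It is $b$-discreet, because a student applies to the first school in every batch she reports. Apply Theorem 2. Since $|\Theta|=(n!)^n$, we have $\log^*(nk|\Theta|/\varepsilon)\le\log^*(n/\varepsilon)+O(1)$. ∎

*Proof of Proposition 3.* At date $t$, tell each remaining student the assignments made so far, and ask for her favorite remaining school. Since reports are refined, she must repeat her last answer if that school remains. Then execute all cycles. At least one student leaves at each date, so $n$ dates suffice. A student's eventual school remains whenever she is asked, so the mechanism is $0$-discreet.

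Fix a student $j$ and the other students' strategies. While $j$ remains, the executed cycles avoid her and are determined by the others' answers. By induction, at any date at which she remains, the remaining schools, their owners and the others' answers do not depend on her strategy.

Let $A_t$ be the set of remaining schools at date $t$ from which the chain of pointers reaches $j$. She leaves at date $t$ exactly when she names a school in $A_t$. If she stays, no member of these chains is on a cycle. The owners on them keep their schools and repeat their answers, so $A_t\subseteq A_{t+1}$.

Suppose she leaves at date $t$ when truthful, and leaves at date $t'$ with school $o'$ under another strategy. If $t'\ge t$, then $o'$ remains at date $t$. If $t'<t$, then $o'\in A_{t'}\subseteq A_t$, so again $o'$ remains at date $t$. Truth-telling gives her the best school that remains at date $t$, which is at least as good as $o'$. ∎
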